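\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\High}{\mathrm{High}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTc}{\overline{\OPT}}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\topk}{\textsc{Best-$K$-Arm}}
\newcommand{\LUCB}{\textsf{LUCB}}
\newcommand{\LUCBp}{\textsf{LUCB++}}
\newcommand{\LUCBr}{\textsf{lil'RandLUCB}}
\newcommand{\Rival}{\textsf{lil'RivalLUCB}}

\title{Data-Dependent Union Bounds for Best-K Identification in\\ Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-bound algorithms for finding the $K$ best of $N$ bandit arms divide their error probability by a union bound. In \LUCBr{} and \LUCBp{}, each arm pays for all of its \emph{opponents}, the arms on the other side of the empirical top-$K$ boundary. We ask which opponents have to be paid for. For Gaussian rewards, any $K$ and any sampling rule, an arm need only pay for the opponents that have been sampled more often than itself. We then find the smallest valid radius of a top arm as an explicit function of all the sample counts, up to an additive term that does not involve $N$. As an application, an \LUCB-type algorithm matches the lower bound of Chen, Li and Qiao, up to the usual iterated logarithms of the gaps.
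\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a learner repeatedly picks one of $N$ arms and observes a noisy sample of its mean. The \topk{} problem asks for the $K$ arms with the largest means. The answer may be wrong with probability at most $\delta$, and the cost is the number of samples.

Algorithms in the \LUCB{} family~\cite{KTAS12} split the arms into the $K$ empirically best, $\High$, and the rest, $\Low$. They stop once the confidence intervals of the two sides are separated. The widths of these intervals are set by a union bound. Jiang, Li and Qiao~\cite{JLQ17} report that their \LUCBr{} first used the level $\delta/N$ for every arm. Following \LUCBp{}~\cite{SJR17}, they replaced it by $\delta/[2(N-K)]$ in $\High$ and $\delta/(2K)$ in $\Low$. Each arm then pays only for its \emph{opponents}, the arms on the other side.

Jiang et al.\ also observe that the way samples are balanced between the two sides matters a great deal in practice. Yet the radius of an arm ignores how often its opponents were sampled. This suggests a question: \emph{given the sample counts, how large a union bound does each arm need?} We answer it for Gaussian rewards, the setting of their experiments. Our results are as follows.

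\paragraph{A smaller union bound.}
Let $R_i$ be one plus the number of opponents of arm $i$ that have strictly more samples than $i$. Then the level $\delta/(4R_i)$ suffices, for every $K$ and every sampling rule (Theorem~\ref{thm:rival}). The stopping test of \LUCBr{} can therefore be replaced without changing how it samples. The same multiplicities work for likelihood-ratio stopping (Theorem~\ref{thm:glr}).

\paragraph{The optimal radius.}
An opponent with slightly more samples should cost less than one with far more. We give an explicit formula that accounts for the entire vector of counts (Theorem~\ref{thm:upper}). For an arm in $\High$, we prove a converse for every such vector (Theorem~\ref{thm:lower}). The two bounds differ by a term that does not involve $N$.

\paragraph{An application.}
Jiang et al.\ asked whether practical algorithms can approach the instance-wise bounds that Chen, Li and Qiao~\cite{CLQ17} obtained by elimination. Their own bound has a factor $\log N$ on every arm. Our algorithm \Rival{} uses only confidence bounds and samples two arms per round. It matches the lower bound of~\cite{CLQ17} without the factor $\log\log N$ that is lost there (Theorem~\ref{thm:alg}). This guarantee is theoretical, and we report no experiments.

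\subsection{Related Work}
Union bounds of a fixed size appear in the confidence intervals of~\cite{KTAS12,SJR17,JLQ17} and in the likelihood-ratio thresholds of~\cite{GK16,KK21}. De Heide~\cite{dH26} traces where the factor $N-1$ enters such proofs. The elimination algorithm of~\cite{CLQ17} pays only for surviving arms, but it draws fresh samples in each round. For $K=1$, \textsf{lil'UCB}~\cite{JMNB14} avoids $\log N$ with a stopping test tied to its own sampling rule. Our tests reuse all samples and allow any sampling rule.

The closest idea comes from rank verification with fixed samples. Gutmann and Maymin~\cite{GM87} and Hung and Fithian~\cite{HF19} showed that, for equal sample sizes, a winner can be verified against the runner-up with no multiplicity correction. Goldwasser, Fithian and Hooker~\cite{GFH25} treat top-$K$ sets and fixed unequal variances, for which the uncorrected test fails. Like these works, we compare winning by a margin with barely winning. The new difficulty is that the sample sizes depend on the data.

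For $K=1$, the recent proofs of the gap-entropy conjecture~\cite{AKL26,YZZ26} give sharper sample complexity bounds than Theorem~\ref{thm:alg}. That theorem is of interest for larger $K$.

\section{Preliminaries}
\paragraph{Notations.}
Arm $i$ has independent $\mathcal N(\mu_i,1)$ rewards, and $\muhat_{i,t}$ is the average of the first $t$ of them. We write $\mu_{[j]}$ for the $j$-th largest mean and assume $\mu_{[K]}>\mu_{[K+1]}$. The best $K$ arms form $\OPT$ and the others form $\OPTc$. These are the two \emph{classes}. The gap $\Delta_i$ is $\mu_i-\mu_{[K+1]}$ in $\OPT$ and $\mu_{[K]}-\mu_i$ in $\OPTc$, and $H=\sum_i\Delta_i^{-2}$. Throughout, $\delta\in(0,0.1]$. Inside $O(\cdot)$, iterated logarithms are taken to be at least $1$.

A \emph{state} consists of counts $T_i\ge1$ and a partition of the arms into two \emph{sides}, $\High$ and $\Low$, with $|\High|=K$. In a state, let $\muhat_i=\muhat_{i,T_i}$, $\Tmax=\max_iT_i$, and
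\[
n_i(s)=1+\#\{\text{opponents } j \text{ of } i: T_j>s\},\qquad R_i=n_i(T_i).
\]
Radii $r_i$ \emph{separate} the state if $\min_{h\in\High}(\muhat_h-r_h)\ge\max_{l\in\Low}(\muhat_l+r_l)$.

A stopping test is \emph{$\delta$-valid} if, on every instance, with probability at least $1-\delta$ over the reward sequences, all states that it accepts have $\High=\OPT$. Such a test can be combined with any sampling rule.

\paragraph{Finite Form of LIL.}
Let $\varphi$ and $\overline\Phi$ be the standard normal density and upper tail. Put $f(z)=z\varphi(z)$, which decreases on $[1,\infty)$. We use the law of the iterated logarithm in the following form. It is a discrete version of the convergent half of Kolmogorov's test~\cite{IM65}, and is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:lil}
If $g_1\ge g_2\ge\dots>0$ and $\sqrt t\,g_t\to\infty$, then
$\Pr[\exists t:\ \muhat_{i,t}-\mu_i\ge g_t]\le\sum_{t\ge1}f(\sqrt t\,g_t)/t$.
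\end{lemma}

Fix $\epsilon\in(0,1]$ and let $w_t=(1+1/\epsilon)(1+\log t)^{1+\epsilon}$, so that $w_t\ge2$ and $\sum_t1/(tw_t)\le1$. For $\omega\le1/10$, define
\[
U(t,\omega)=z/\sqrt t,\qquad\text{where } z\ge1 \text{ solves } f(z)=\omega/w_t .
\]
This radius is about $\sqrt{2\log(w_t/\omega)/t}$ and is nonincreasing in $t$ (Lemma~\ref{lem:tech}). By Lemma~\ref{lem:lil}, $\muhat_{i,t}-\mu_i$ ever reaches it with probability at most $\omega$. We call $u_t=U(t,1/40)$ the \emph{base radius} and put $a_t=\sqrt t\,u_t$. Note that $a_t=O(\sqrt{\log\log t})$ is nondecreasing, and $a_t\ge3$ because $f(3)>1/80$.

\section{The Rival Stopping Rule}
\subsection{Confidence Intervals}
Arm $j$ is \emph{undecided at $(\theta,t)$} if $|\muhat_{j,s}-\theta|<u_s$ for all $s\le t$. A \emph{rival} of arm $i$ at $\theta$ is an opponent $j$ that is undecided at $(\theta,\min\{T_i,T_j\})$. Let $R_i(\theta)$ be one plus the number of rivals. Arm $i$ \emph{passes at $\theta$} if
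\[
U\!\left(T_i,\frac{\delta}{4R_i(\theta)}\right)\le
\begin{cases}\muhat_i-\theta,& i\in\High,\\ \theta-\muhat_i,& i\in\Low,\end{cases}
\]
and otherwise it \emph{fails}. The next theorem is proved in Appendix~\ref{app:rival}.

\begin{theorem}[Rival rule]\label{thm:rival}
Both of the following tests are $\delta$-valid.
\begin{enumerate}
\item[(a)] Accept if the radii $U(T_i,\delta/(4R_i))$ separate the state.
\item[(b)] Accept if there is a $\theta$ at which every arm passes.
\end{enumerate}
\end{theorem}

The usual proof conditions on all intervals containing their means. That argument is unavailable here, since for large $N$ many of the intervals are wrong. Instead, we show that if a suboptimal arm is lucky enough to clear $\theta$ by a margin, then many others are lucky enough to stay close to $\theta$. Those arms must be sampled further before the algorithm can stop, so they show up in $R_i$.%
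\footnote{The theorem is false for general sub-Gaussian rewards. Let $K=1$, let the best arm always pay $1$, and let the others pay $b=1+2U(1,\delta/4)$ with probability $1/N$ and $0$ otherwise. These arms are $1$-sub-Gaussian for large $N$~\cite{KS98}. After one sample each, exactly one of them has paid $b$ with probability tending to $1/e$, and test (a) then accepts it.}

\subsection{Generalization to Likelihood-Ratio Stopping}
Asymptotically optimal algorithms stop by pairwise likelihood ratios~\cite{GK16,KK21}. A union bound over pairs adds $\log[K(N-K)]$ to their threshold. This can be replaced by $\log(R_hR_l)$, as we also prove in Appendix~\ref{app:rival}.

\begin{theorem}\label{thm:glr}
Let $M=\log\delta^{-1}+\log\log\delta^{-1}+O(1)$ be the least positive integer with $(0.1+0.007M)e^{-M}\le\delta$, and let $Y_{hl}=M+\log(1600R_hR_lw_{T_h}w_{T_l})$. It is $\delta$-valid to accept when
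\[
\frac{(\muhat_h-\muhat_l)_+^2}{2(1/T_h+1/T_l)}\ge Y_{hl}+\log Y_{hl}\qquad\text{for all } h\in\High,\ l\in\Low .
\]
\end{theorem}

\section{The Optimal Radius}
Suppose that $D$ opponents of arm $i$ have means at distance $x$ from the boundary. About $De^{-sx^2/2}$ of them will need more than $s$ samples. The observed counts therefore limit how large $D$ can be. This leads us to define
\[
D_i(x)=\min_{s\in\{0,\dots,\Tmax\}}n_i(s)\,e^{sx^2/2},\qquad
\rho_i=\max_{x\ge0}\left\{\sqrt{\frac{2\log D_i(x)}{T_i}}-x\right\}.
\]
The expression in braces estimates how far the luckiest of $D_i(x)$ such arms overshoots the boundary after $T_i$ samples. Taking $s=T_i$ shows that $\rho_i\le\sqrt{2\log R_i/T_i}$, and taking $x=0$ shows that $\rho_i\ge0$. The following theorems, proved in Appendix~\ref{app:opt}, identify $\rho_i$ as the price of multiplicity.

\begin{theorem}[Sufficiency]\label{thm:upper}
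It is $\delta$-valid to accept when the radii $\rho_i+U(T_i,\delta/4)+a_{\Tmax}/\sqrt{T_i}$ separate the state.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:lower}
Prescribe any counts for the $K$ positions of $\High$ and the $N-K$ positions of $\Low$. Let $h$ be a position of $\High$, let $a\ge a_{T_h}$, and suppose that $\rho_h\ge3a/\sqrt{T_h}$. Give $h$ the radius $\rho_h-3a/\sqrt{T_h}$, each $l\in\Low$ the radius $a/\sqrt{T_l}$, and the other positions arbitrary fixed radii. Then there are an instance and a sampling rule that, with probability at least $0.9$, reach a separated state with these counts and $\High\ne\OPT$.
\end{theorem}

The radii that Theorem~\ref{thm:upper} gives to $\Low$ are at most $a/\sqrt{T_l}$ with $a^2=O(\log(K/\delta)+\log\log\Tmax)$. Given these radii, the smallest valid radius of an arm $h\in\High$ is thus
\[
\rho_h\pm O\left(\sqrt{\frac{\log(K/\delta)+\log\log\Tmax}{T_h}}\right)
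\]
for every vector of counts.

Two cases show why Theorem~\ref{thm:rival}(a) has its form. If the counts of the $R_h-1$ more frequently sampled opponents tend to infinity, then $\rho_h\to\sqrt{2\log R_h/T_h}$. So $R_h$ cannot be replaced by a smaller power of itself. If $K=1$, the leader has one sample and every other arm has two, then $\rho_h=(\sqrt2-1)\sqrt{\log N}$. So opponents that are ahead by a single sample cannot be ignored.

\section{\Rival{}}
Algorithm~\ref{alg} searches the gap between the two sides for a point at which every arm passes. If there is none, it picks a point at which both sides have a failing arm, and samples one failing arm from each. Such a point exists by Lemma~\ref{lem:pivot}. Both searches take polynomial time, because the functions $R_i(\cdot)$ are piecewise constant with $O(N^2)$ breakpoints in total.

\begin{algorithm}[h]
\caption{\Rival{}}\label{alg}
Sample every arm once\;
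\While{true}{
  $\High\gets$ the $K$ empirically best arms; $\Low\gets$ the other arms\;
  $I\gets[\max_{l\in\Low}\muhat_l,\ \min_{h\in\High}\muhat_h]$\;
  \lIf{every arm passes at some common $\theta\in I$}{\Return $\High$}
  Pick $\theta\in I$ at which both sides contain a failing arm\;
  $h\gets$ a least sampled arm of $\High$ among those failing at $\theta$\;
  $l\gets$ a least sampled arm of $\Low$ among those failing at $\theta$\;
  Sample $h$ and $l$\;
}
\end{algorithm}

For each arm $i$, let
\[
\Lambda_i=\max_{x\ge\Delta_i}\ x^{-2}\log\#\{j\text{ in the other class}:\Delta_j\le x\}.
\]
The following guarantee is proved in Appendix~\ref{app:alg}.

\begin{theorem}[\Rival{}]\label{thm:alg}
\Rival{} returns a wrong set with probability at most $\delta$. If the means lie in $[0,1]$, then with probability at least $1-3\delta$ it returns $\OPT$ after
\[
O\left(\sum_i\Delta_i^{-2}\left(\log\delta^{-1}+\log\log\Delta_i^{-1}\right)+\sum_i\Lambda_i\right)
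\]
samples.
\end{theorem}

For comparison, take any Gaussian instance with means in $[0,1/2]$ and randomly ordered arms, and let $\delta$ be below an absolute constant. By~\cite[Theorem~1.1]{CLQ17}, every $\delta$-correct algorithm takes $\Omega(H\log\delta^{-1}+\sum_i\Lambda_i)$ samples in expectation. (There $x$ is a power of two, which changes $\Lambda_i$ by a factor of at most $4$.) The upper bound in~\cite{CLQ17} has a sum over scales in place of the maximum in $\Lambda_i$, and can exceed ours by a factor of order $\log\log N$.%
\footnote{Take $N_j=\lceil\exp(m4^{m-j})\rceil$ arms of mean $1/2-2^{-j}$ for $j=1,\dots,m$, and $K=N_1$ arms of mean $1/2$. Then $m=\Theta(\log\log N)$. For constant $\delta$, our bound is $O(Km4^m)$, while theirs contains $K\sum_j4^j\log N_j\ge Km^24^m$.}
On the other hand, their bound holds in expectation and for all sub-Gaussian rewards.

\begin{thebibliography}{JMNB14}
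\bibitem[AKL26]{AKL26} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem[BY01]{BY01} Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29(4), 2001.
\bibitem[CLQ17]{CLQ17} L.~Chen, J.~Li, and M.~Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. In \emph{AISTATS}, 2017.
\bibitem[dH26]{dH26} R.~de Heide. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.
\bibitem[GFH25]{GFH25} J.~Goldwasser, W.~Fithian, and G.~Hooker. Gaussian rank verification. arXiv:2501.14142, 2025.
\bibitem[GK16]{GK16} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.
\bibitem[GM87]{GM87} S.~Gutmann and Z.~Maymin. Is the selected population the best? \emph{Annals of Statistics}, 15(1), 1987.
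\bibitem[HF19]{HF19} K.~Hung and W.~Fithian. Rank verification for exponential families. \emph{Annals of Statistics}, 47(2), 2019.
\bibitem[IM65]{IM65} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.
\bibitem[JLQ17]{JLQ17} H.~Jiang, J.~Li, and M.~Qiao. Practical algorithms for best-$K$ identification in multi-armed bandits. arXiv:1705.06894, 2017.
\bibitem[JMNB14]{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.
\bibitem[KK21]{KK21} E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{JMLR}, 22, 2021.
\bibitem[KS98]{KS98} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.
\bibitem[KTAS12]{KTAS12} S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.
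\bibitem[SJR17]{SJR17} M.~Simchowitz, K.~Jamieson, and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.
\bibitem[YZZ26]{YZZ26} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}
\begin{proof}[Proof of Lemma~\ref{lem:lil}]
The sequence $(\muhat_{i,t}-\mu_i)_t$ has the law of $(W(1/t))_t$ for a Brownian motion $W$. Let $W^*_t=\max_{v\le1/t}W(v)$. By reflection,
\begin{equation}\label{eq:refl}
\Pr[W^*_t\ge c]=2\overline\Phi(c\sqrt t)\qquad(c\ge0).
\end{equation}
Consider the last $t\le n$ with $W^*_t\ge g_t$, if there is one. The case $t=n$ has probability tending to $0$ as $n\to\infty$. If $t<n$, then $W^*_{t+1}<g_{t+1}\le g_t\le W^*_t$. This has probability at most $2\overline\Phi(g_t\sqrt t)-2\overline\Phi(g_t\sqrt{t+1})\le f(\sqrt t\,g_t)/t$. Sum over $t$.
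\end{proof}

\begin{lemma}\label{lem:tech}
The following hold.
\begin{enumerate}
\item[(a)] $f(a+y)\le f(a)\exp(-y^2/2-(a-1/a)y)$ for $a\ge1$ and $y\ge0$.
\item[(b)] $U(t,\omega)$ is nonincreasing in $t$ and $\omega$, and $tU(t,\omega)^2\le2\lambda+\log\lambda$ for $\lambda=\log(w_t/\omega)$.
\item[(c)] $u_t-U(t,1/10)\ge(\log4)/(a_t\sqrt t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $1+y/a\le e^{y/a}$. Let $z=\sqrt t\,U(t,\omega)$. Since $f(\sqrt5)>1/20$, we have $z^2\ge5$, so $dz/d\lambda=z/(z^2-1)$ lies in $[1/z,z/4]$. The lower estimate gives (c). The upper estimate and $d\lambda/d\log t\le2$ give $d\log z/d\log t\le1/2$, which is monotonicity in $t$. Monotonicity in $\omega$ is clear, and $f(\sqrt{2\lambda+\log\lambda})\le e^{-\lambda}$ completes (b).
\end{proof}

We also use the standard bounds $\varphi(b)e^{-b}\le\overline\Phi(b)\le\frac12e^{-b^2/2}$ for $b\ge0$.

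\section{Missing Proofs for the Rival Stopping Rule}\label{app:rival}
Fix a nonempty set $S\subseteq\OPTc$ and let $\theta_0=\max_{i\in S}\mu_i$. Everything below has a mirror image for $S\subseteq\OPT$, obtained by negating the rewards and exchanging the sides. We use the same terms for both.

Arm $i$ \emph{blocks} $(\theta,t)$ if
\[
\muhat_{i,s}+u_s>\theta\ \text{ for all } s\le t,\qquad \muhat_{i,s}-u_s<\theta\ \text{ for all } s\ge1 .
\]
Let $B_j(\theta,t)$ be the number of arms of $S\setminus\{j\}$ that block $(\theta,t)$. It is nonincreasing in $t$ and independent of the rewards of $j$. Blocking depends on unobserved rewards, but the algorithm sees upper bounds on $B_j$.

\begin{lemma}\label{lem:count}
Suppose that $\muhat_i-u_{T_i}\ge\theta$ for all $i\in S\cap\High$, and let $j\in S\cap\High$. Then $R_j(\theta)\ge1+B_j(\theta,T_j)$. If also $\muhat_l+u_{T_l}\le\theta$ for all $l\in\Low$, then $n_j(s)\ge1+B_j(\theta,s)$ for all $s\ge1$.
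\end{lemma}
\begin{proof}
An arm of $S$ that blocks $(\theta,s)$ cannot be in $\High$, so it is an opponent of $j$. It is undecided at $(\theta,s')$ for every $s'\le s$. For $s=T_j$, this makes it a rival. Under the second assumption, it also forces its count to exceed $s$.
\end{proof}

The next lemma takes the place of the union bound. For $j\in S$, define
\[
V_j(t)=\sup_{\theta\ge\theta_0}\frac{\exp(-y^2/2-(a_t-1/a_t)y)}{1+B_j(\theta,t)},\qquad y=\sqrt t\,(\theta-\mu_j).
\]

\begin{lemma}\label{lem:key}
For every $t$, we have $\sum_{j\in S}\E V_j(t)\le2$.
\end{lemma}
\begin{proof}
Let $\gamma=(\log4)/a_t$. For $k\ge0$, let $\theta_k=\theta_0+k\gamma/\sqrt t$ and $y_{jk}=\sqrt t\,(\theta_k-\mu_j)\ge k\gamma$. Let $F_{jk}$ be the event that $\muhat_{j,s}+u_s>\theta_{k+1}$ for all $s\le t$ and $\muhat_{j,s}-u_s<\theta_k$ for all $s\ge1$. On this event, $j$ blocks $(\theta,t)$ for every $\theta\in[\theta_k,\theta_{k+1}]$.

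\paragraph{The probability of blocking.}
Write $F=F_{jk}$ and $y=y_{jk}$. Let $P'$ be the law under which arm $j$ has mean $\theta_k$. For $s\le t$, Lemma~\ref{lem:tech}(c) gives $u_s-\gamma/\sqrt t\ge U(s,1/10)$. Hence $P'(F)\ge1-\frac1{10}-\frac1{40}=\frac78$. The variable $Z=\sqrt t\,(\muhat_{j,t}-\theta_k)$ is standard normal under $P'$. By Cauchy--Schwarz,
\[
\E'[Z\mid F]=\frac{\mathrm{Cov}'(Z,\mathbf 1_F)}{P'(F)}\le\sqrt{\frac{1-P'(F)}{P'(F)}}\le\frac12 .
\]
Lowering the mean of the first $t$ rewards to $\mu_j$ multiplies the density by $e^{-yZ-y^2/2}$. Lowering the later rewards can only help $F$. So Jensen's inequality gives
\[
\Pr[F]\ge\E'\!\left[\mathbf 1_Fe^{-yZ-y^2/2}\right]\ge\tfrac78e^{-y^2/2-y/2}.
\]
As $a_t\ge3$, we have $a_t-1/a_t-1/2\ge2a_t/3$. Since $y\ge k\gamma$ and $4^{-2/3}<2/5$, it follows that
\begin{equation}\label{eq:compare}
\exp(-y^2/2-(a_t-1/a_t)y)\le\tfrac87\left(\tfrac25\right)^k\Pr[F_{jk}].
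\end{equation}

\paragraph{Summing over the arms.}
Bound the supremum in $V_j(t)$ by a sum over the intervals $[\theta_k,\theta_{k+1}]$. By~\eqref{eq:compare} and the independence of the arms,
\[
\sum_{j\in S}\E V_j(t)\le\frac87\sum_{k\ge0}\left(\frac25\right)^k\E\sum_{j\in S}\frac{\mathbf 1_{F_{jk}}}{1+\sum_{i\in S\setminus\{j\}}\mathbf 1_{F_{ik}}}\le\frac87\cdot\frac53<2 .
\]
Here the inner sum over $j$ is always $0$ or $1$. This leave-one-out step is familiar from false discovery rate control~\cite{BY01}.
\end{proof}

For $\omega\le1/40$, call $j\in S$ \emph{$\omega$-deceptive for $S$} if
\[
\muhat_{j,t}-U\!\left(t,\frac{\omega}{1+B_j(\theta,t)}\right)\ge\theta\qquad\text{for some } t\ge1 \text{ and } \theta\ge\theta_0 .
\]

\begin{lemma}\label{lem:deceptive}
The expected number of $\omega$-deceptive arms for $S$ is at most $2\omega$.
\end{lemma}
\begin{proof}
Condition on the arms other than $j$, and let
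\[
g_t=\inf_{\theta\ge\theta_0}\left\{\theta-\mu_j+U\big(t,\omega/(1+B_j(\theta,t))\big)\right\}.
\]
This sequence is nonincreasing and at least $u_t$. Lemma~\ref{lem:tech}(a), with $a=\sqrt t\,U(t,\omega/(1+B_j(\theta,t)))\ge a_t$, gives $f(\sqrt t\,g_t)\le\omega V_j(t)/w_t$. If $j$ is deceptive, then $\muhat_{j,t}-\mu_j\ge g_t$ for some $t$. By Lemma~\ref{lem:lil}, this has conditional probability at most $\omega\sum_tV_j(t)/(tw_t)$. Take expectations, sum over $j$ and apply Lemma~\ref{lem:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rival}]
Suppose that a state with $\High\ne\OPT$ is accepted. In (b), let $\theta$ be a point where all arms pass. In (a), let $\theta$ lie between the intervals of the two sides. If $\theta\ge\mu_{[K+1]}$, pick $j\in\High\cap\OPTc$. By Lemma~\ref{lem:count}, $j$ is $(\delta/4)$-deceptive for $\OPTc$. Otherwise $\theta\le\mu_{[K]}$, and likewise an arm of $\Low\cap\OPT$ is $(\delta/4)$-deceptive for $\OPT$. By Lemma~\ref{lem:deceptive}, each event has probability at most $\delta/2$.
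\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glr}]
Let $\omega_m=e^{-m}/40$. Let $E_m^-$ and $E_m^+$ be the events that some arm is $\omega_m$-deceptive for $\OPTc$ and for $\OPT$, respectively. Each has probability at most $2\omega_m$. The two families are independent, because they involve different arms.

For $0\le m\le M$, Cauchy--Schwarz and Lemma~\ref{lem:tech}(b) give
\[
\big(U(T_h,\omega_{M-m}/R_h)+U(T_l,\omega_m/R_l)\big)^2\le2\,(1/T_h+1/T_l)(Y_{hl}+\log Y_{hl}).
\]
An accepted state is therefore separated by these radii for every $m$. If it is wrong, the previous proof shows that $E^-_{M-m}\cup E^+_m$ holds for every $m$. Suppose that neither $E^-_M$ nor $E^+_M$ holds. Then $E_0^+$ holds, and for the largest $m<M$ such that $E^+_m$ holds, so does $E^-_{M-m-1}$. The error probability is thus at most
\[
4\omega_M+\sum_{m=0}^{M-1}4\omega_m\omega_{M-m-1}=(0.1+eM/400)\,e^{-M}\le\delta .\qedhere
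\]
\end{proof}

\section{Missing Proofs for the Optimal Radius}\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $S=\OPTc$. We first give each $j\in S$ a weight that depends only on the other arms. The sequence
\[
g_s=u_s+\inf_{\theta\ge\theta_0}\sqrt{(\theta-\mu_j)^2+2\log(1+B_j(\theta,s))/s}
\]
is nonincreasing, and $f(\sqrt s\,g_s)\le V_j(s)/(40w_s)$ by Lemma~\ref{lem:tech}(a). Let $p_j$ be the probability, given the other arms, that $\muhat_{j,s}-\mu_j\ge g_s$ for some $s$. As in Lemma~\ref{lem:deceptive}, $\sum_j\E p_j\le1/20$. Moreover, $p_j\ge\overline\Phi(\sqrt s\,g_s)$ for every $s$.

Now suppose that a wrong state is separated at some $\theta\ge\mu_{[K+1]}$, and pick $j\in\High\cap S$. Put
\[
t=T_j,\quad x=\theta-\mu_j,\quad a=\sqrt t\,U(t,\delta/4),\quad b=a_{\Tmax}+\sqrt{2\log D_j(x)} .
\]
The definition of $\rho_j$ gives $\sqrt t\,(\muhat_{j,t}-\mu_j)\ge a+b$. Since $a,b\ge3$, Lemma~\ref{lem:tech}(a) gives $f(a+b)\le f(a)e^{-b^2/2-2b}\le f(a)\overline\Phi(b)$.

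Let $s$ attain the minimum in $D_j(x)$. If $s=0$, then $\overline\Phi(b)\le1/(N-K)$. If $s\ge1$, then Lemma~\ref{lem:count} gives $b\ge\sqrt s\,g_s$, so $\overline\Phi(b)\le p_j$. In both cases,
\[
\muhat_{j,t}-\mu_j\ge U\!\left(t,\frac\delta4\max\left\{p_j,\frac1{N-K}\right\}\right).
\]
Apply Lemma~\ref{lem:lil} conditionally on the other arms and sum over $j$. The probability that this holds for some $j$ and $t$ is at most $\frac\delta4(\frac1{20}+1)<\frac\delta2$. The case $\theta\le\mu_{[K]}$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $t=T_h$ and $n(s)=n_h(s)$, and let $x$ attain the maximum in $\rho_h$. Put
\[
z=\sqrt{2\log D_h(x)}=\sqrt t\,(x+\rho_h),\qquad b=z-3a\ge\sqrt t\,x,\qquad m=\lfloor e^{(z-2a)^2/2}\rfloor .
\]
Since $z\ge3a$ and $a\ge3$, we have $90\le m\le D_h(x)\le N-K+1$.

\paragraph{Instance and sampling rule.}
Give $K-1$ arms very large means and assign them to the other positions of $\High$. Among the remaining $N-K+1$ arms, let $m$ \emph{contenders} have mean $0$ and let the rest have very negative means. We break the tie at the end. These $N-K+1$ arms start out active. In round $s$, sample each active arm once. If $s=t$, retire the active arm with the highest empirical mean into position $h$. Then fill the positions of $\Low$ that have count $s$ by retiring the active arms with the lowest empirical means. At least $n(s)-1$ arms stay active.

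Call an arm \emph{open at $s$} if $\muhat_{j,s}+a/\sqrt s>x$.

\paragraph{Few contenders are open.}
Let $L_j$ be the supremum of the times at which contender $j$ is open, and let $q(s)=\Pr[L_j\ge s]$. With $y=x\sqrt s$, equation~\eqref{eq:refl} gives $q(s)\le e^{-(y-a)_+^2/2}$. The process $\#\{j:L_j\ge s\}/(mq(s))$ is a nonnegative martingale of mean one in its own filtration. By Ville's inequality, it stays below $e^8$ with probability at least $1-e^{-8}$.

Let $\bar y=\min\{y,z\}$, so that $(y-a)_+^2\ge\bar y^2-2az$. On the event above, for every $s\le\Tmax$ the number of contenders open at $s$ is less than
\[
\exp\!\left(8+\frac{(z-2a)^2}2-\frac{\bar y^2}2+az\right)\le\exp\!\left(\frac{z^2-\bar y^2}2\right)\le n(s).
\]
The first inequality uses $a(z-2a)\ge9$. The second uses the definition of $D_h(x)$ and $n(s)\ge1$. The very negative arms are not open at any $s\le\Tmax$, except with arbitrarily small probability. So no arm is open when it is retired into $\Low$, that is, $\muhat_l+a/\sqrt{T_l}\le x$ for all $l\in\Low$.

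\paragraph{One contender is lucky.}
Call contender $j$ \emph{lucky} if $\muhat_{j,t}\ge b/\sqrt t$ and $\muhat_{j,s}-\muhat_{j,t}>-u_s$ for all $s\le t$. The two conditions are independent. The second holds whenever $\muhat_{j,t}\le0$ and $\muhat_{j,s}>-u_s$ for all $s$, so it has probability at least $19/40$. The expected number of lucky contenders is therefore at least
\[
\frac{19}{40}\,m\,\overline\Phi(b)\ge\frac{19}{80}\,e^{(b+a)^2/2}\varphi(b)e^{-b}\ge\frac{19\,e^{9/2}}{80\sqrt{2\pi}}>8 .
\]
By independence, one exists with probability at least $1-e^{-8}$. It is open at every $s\le t$, so it is still active in round $t$. Hence $\muhat_h\ge b/\sqrt t=x+\rho_h-3a/\sqrt t$, and the state is separated at $x$.

Finally, some contender takes position $h$ with probability at most $1/m$. Raising its mean slightly puts it in $\OPT$ and changes the law of the finitely many samples arbitrarily little. The total failure probability is arbitrarily close to, or below, $2e^{-8}+1/90<0.1$.
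\end{proof}

\section{Missing Proofs for \Rival{}}\label{app:alg}
\begin{lemma}\label{lem:pivot}
If there is no $\theta\in I$ at which every arm passes, then there is one at which both sides contain a failing arm.
\end{lemma}
\begin{proof}
Each arm is a rival of $i$ on an open set of $\theta$, so $R_i(\cdot)$ is lower semicontinuous. Hence the subsets of $I$ on which all of $\High$ passes and on which all of $\Low$ passes are closed. They are disjoint by assumption. The first misses the right endpoint and the second misses the left endpoint. Since $I$ is connected, they do not cover it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The error bound is Theorem~\ref{thm:rival}(b). Let $\theta^*=(\mu_{[K]}+\mu_{[K+1]})/2$ and $d_j=|\mu_j-\theta^*|\in[\Delta_j/2,\Delta_j]$. Sort each class by increasing $d_j$, and let $\rk(j)$ be the position of $j$ in its class. Let $m_i(v)$ be the number of arms $j$ in the class not containing $i$ with $d_j\le v$. Note that $m_i(v)\ge1$ for $v\ge d_i$.

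As in the analyses of~\cite{JMNB14,SJR17}, we give each arm its own random confidence level. Let $\xi_j$ be the least $\xi\ge0$ such that $|\muhat_{j,t}-\mu_j|\le U(t,\delta e^{-\xi}/4)$ for all $t$. Then $\Pr[\xi_j>v]\le\delta e^{-v}/2$.

\paragraph{The good event.}
Below, ``deceptive'' means $(\delta/4)$-deceptive. We assume the following.
\begin{enumerate}
\item[(i)] No arm is deceptive for $\OPT$ or for $\OPTc$.
\item[(ii)] For each class and each integer $q\ge1$, fewer than $2q^2$ arms are deceptive for its subset $\{j:d_j>2^{-q}\}$.
\item[(iii)] $e^{\xi_j}\le4\,\rk(j)^2$ for all $j$.
\item[(iv)] $\sum_jd_j^{-2}\xi_j\le\sum_jd_j^{-2}$.
\end{enumerate}
By Lemma~\ref{lem:deceptive}, the tail bound for $\xi_j$ and Markov's inequality, these fail with total probability at most $(1+\frac{\pi^2}{12}+\frac{\pi^2}{24}+\frac12)\delta<3\delta$.

\paragraph{Sample budgets.}
Let $e_j(t)=|\muhat_{j,t}-\mu_j|+u_t$, and let $s_j$ be the least $s$ such that $e_j(t)\le d_j/4$ for all $t\ge s$. Let $s_i^*$ be the $\rk(i)$-th largest value of $s_j$ in the class of $i$. Let $\sigma_i$ be the least $t$ such that
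\[
U\!\left(t,\frac{\delta}{4Q_i(v)}\right)\le\frac v8\quad\text{for all } v\in[d_i,1],\qquad\text{where } Q_i(v)=4m_i(4v)^2+2\log_2^2(1/v).
\]
Put $\tau_i=\max\{s_i,s_i^*,\sigma_i\}$. Two facts hold for all $t\ge\tau_i$.
\begin{enumerate}
\item[(F1)] Every $j$ in the other class has $e_j(t)\le\max\{d_i,d_j\}/4$.
\item[(F2)] In each class, the number of arms with $s_j>t$ is at most the number with $d_j\le d_i$.
\end{enumerate}
For (F1), take $v=\max\{d_i,d_j\}$. Then $\rk(j)\le m_i(v)$, so (iii) gives $e_j(t)\le2U(t,\delta/(4Q_i(v)))\le v/4$. Fact (F2) follows from (F1) in the other class, and from $t\ge s_i^*$ in the class of $i$.

We claim that $T_h<\tau_h$ or $T_l<\tau_l$ in every round that does not stop. Suppose not. By symmetry, assume that $x=\theta^*-\theta\ge0$, and put $v=\max\{d_h,d_l\}$. We will show that $h$ or $l$ passes at $\theta$, which contradicts their choice.

\paragraph{Step 1: one of the two arms is far from $\theta$.}
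Since $\muhat_l\le\theta\le\theta^*$ and $T_l\ge s_l$, we have $l\in\OPTc$ and $x\le5d_l/4\le5v/4$.

If $h\in\OPT$, then $\muhat_h-\muhat_l\ge3v/4$. So some $i\in\{h,l\}$ has $|\muhat_i-\theta|\ge3v/8$.

If $h\in\OPTc$, then $\muhat_h\ge\theta$ gives $d_h\le4x/3$. The set $\Low\cap\OPT$ is nonempty. If all its arms passed, they would be deceptive by Lemma~\ref{lem:count}, contrary to (i). So one of them, $j$, fails, and hence $T_j\ge T_l$. By (F1), $d_j+x\le e_j(T_j)\le\max\{d_j,d_l\}/4$. Thus $x\le d_l/4$, $v=d_l$ and $\theta-\muhat_l\ge v/2$. We take $i=l$.

In both cases, $i\in\{h,l\}$ is on its correct side and $|\muhat_i-\theta|\ge3v/8$.

\paragraph{Step 2: rivals of $i$ from the other class.}
Let $t=\min\{T_h,T_l\}$. A rival $j$ with $T_j\le T_i$ is undecided at its own count, so it fails and has $T_j\ge t$. Hence every rival of $i$ is undecided at $(\theta,t)$. If $s_j\le t$, this gives $|\mu_j-\theta|\le d_j/4$, so $d_j\le4x/3\le2v$. Now apply (F2) to whichever of $h,l$ has count $t$. It shows that at most $m_i(v)$ arms of the other class have $s_j>t$. So at most $2m_i(4v)$ rivals come from the other class.

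\paragraph{Step 3: rivals of $i$ from its own class.}
These arms are on the wrong side. Since $|\High|=K$, their number is at most the number of arms of the other class on the side of $i$. We bound the latter.

Choose the integer $q$ with $2v\le2^{-q}<4v$. At most $m_i(4v)$ of these arms have $d_j\le2^{-q}$. Let $j$ be one with $d_j>2^{-q}$, which requires $q\ge1$. Its empirical mean is on the wrong side of $\theta$, so $e_j(T_j)\ge d_j-x>d_j/4$. By (F1), $T_j<\tau_i\le T_i$. As $i$ is a least sampled failing arm on its side, $j$ passes. This holds for every such $j$, and $x<2^{-q}$. So Lemma~\ref{lem:count} shows that all of them are deceptive for the subset $\{j:d_j>2^{-q}\}$ of their class. By (ii), there are at most $2\log_2^2(1/v)$ of them.

Steps 2 and 3 give $R_i(\theta)\le1+3m_i(4v)+2\log_2^2(1/v)\le Q_i(v)$. Since $T_i\ge\sigma_i$, the radius of $i$ is at most $v/8$. By Step 1, $i$ passes, which proves the claim.

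\paragraph{Sample complexity bound.}
By the claim, there are at most $\sum_i\tau_i$ rounds. Since $\sum_is_i^*=\sum_is_i$, the algorithm takes at most $N+4\sum_is_i+2\sum_i\sigma_i$ samples. Lemma~\ref{lem:tech}(b) gives
\begin{align*}
s_i&=O\big(d_i^{-2}(\log\delta^{-1}+\xi_i+\log\log d_i^{-1})\big),\\
\sigma_i&=O\Big(d_i^{-2}(\log\delta^{-1}+\log\log d_i^{-1})+\max_{v\ge d_i}v^{-2}\log m_i(4v)\Big).
\end{align*}
The arms counted by $m_i(4v)$ have gaps at most $8v$, and $8v\ge\Delta_i$. So the last maximum is at most $64\Lambda_i$. Summing over $i$ and using (iv) gives the stated bound. By (i) and the proof of Theorem~\ref{thm:rival}, the output is $\OPT$.
\end{proof}

\end{document}
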